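# Approximating stochastic gradient descent with diffusions beyond order two: random reshuffling has optimal weak order six

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic gradient descent (SGD) with independent samples and a learning rate schedule has a diffusion approximation of weak order two in the maximal learning rate $h$. We extend this theorem to sampling schemes that run in independent rounds, and show that the attainable order depends on the scheme. For random reshuffling of $M$ data points we construct a Brownian stochastic differential equation whose weak error at the ends of epochs is at most $CM^4h^6$ whenever $Mh$ is small, with $C$ independent of $M$. The bound is $CM^6h^8$ for flip-flop reshuffling and $Ch^2/B^2$ for independent mini-batches of size $B$. All three bounds are optimal in both parameters among diffusions with regular, naturally scaled coefficients. We also identify the leading error terms. Under reshuffling, the derivative of the schedule enters the leading diffusion coefficient.

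**Keywords.** Stochastic gradient descent; random reshuffling; stochastic modified equation; weak approximation; learning rate schedules; Talay–Tubaro expansion.

## Introduction

Let $f_1,\dots,f_M$ be smooth losses on $\mathbb R^d$. SGD minimizes their average through the recursion

$$\chi_{n+1}=\chi_n-hu_{nh}\nabla f_{\gamma(n)}(\chi_n),\tag{0.1}$$

where $h>0$, $u$ is a learning rate schedule and $\gamma(n)$ is the index sampled in step $n$. A continuous-time process $X$, depending on $h$, is a weak approximation of order $l$ if $\mathbb Eg(\chi_n)-\mathbb Eg(X_{nh})=\mathcal O(h^l)$ for smooth $g$ and bounded $nh$.

Write $\bar H$ and $\Sigma$ for the mean and covariance of $-\nabla f_{\gamma(0)}$. For i.i.d. indices, Ankirchner and Perko [1, Theorem 1.4] prove that

$$dX_t=\Big(u_t\bar H-\frac h2\big(u_t^2\nabla\bar H\,\bar H+\dot u_t\bar H\big)\Big)(X_t)\,dt+u_t\sqrt{h\Sigma(X_t)}\,dW_t\tag{0.2}$$

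has order two. They also compute the leading errors of gradient flow and of a first order SDE. They leave aside sampling without replacement, which is the usual choice in practice.

We treat both kinds of sampling in one framework. Under *random reshuffling*, each epoch runs through the data in a fresh uniformly random order. For this scheme our first result gives an ODE of order three and its leading error. The second gives an SDE of order five, which is time-homogeneous when $u$ is constant. The third and main result gives an SDE with error

$$\mathcal O\big(h^2(Mh)^4\big),$$

uniformly in $M$, and identifies the leading error. A matching lower bound follows. No ellipticity is assumed, and the coefficients do not depend on the initial value.

The exponent six has a simple origin. An epoch uses every gradient once, so the ordering first appears through Lie brackets, at size $h^2$. A diffusion can reproduce the mean and covariance of this noise, but not its third moment. Reversing the ordering changes the sign of the brackets, so the third moment is of size $h^7$ per epoch rather than $h^6$. The work lies in making this uniform in $M$ and in producing a nonnegative diffusion matrix when the noise is degenerate.

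There are three restrictions. Unlike [1], we need finitely many losses, each smooth. The duration $Mh$ of an epoch must be below a constant. Finally, we compare the processes at the ends of epochs, which cannot be avoided (Remark 6.1). For i.i.d. sampling the order remains two, as the lower bound requires. There we gain the sharp dependence on the batch size and the leading error term, and we need no smoothness of $\sqrt\Sigma$.

Second order approximations for constant learning rates are due to Li, Tai and E [14]. The results of [1] are developed further in [2] and [17]. Li and Wang [13] and Bréhier et al. [5] obtain order two uniformly in time under strong convexity. The Hessian-aware equation of Li et al. [15] also has order two, which they describe as the best known order. Gess et al. [9] avoid the matrix square root by indexing the noise by the samples, a device that we use as well.

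For sampling without replacement, Perko [17, 18] proposes an equation driven by an "epoched Brownian motion". He proves a scaling limit for the driver and convergence rates for the equation, but no weak error estimate. Smith et al. [21] find the first correction to the mean dynamics of an epoch, and Beneventano [3] extends this to larger step sizes. Emmanouilidis et al. [8] expand the stationary bias of a perturbed reshuffling scheme up to $\mathcal O(h^3)$.

Shaw and Whalley [20] view an epoch as a randomized splitting method and study its bias by backward error analysis [10]. We adopt this viewpoint. Cancellation under reversal of the ordering appears there and in [6, 16, 19], and flip-flop sampling is due to Rajput et al. [19]. Our one-round expansion follows the cumulant method of van Kampen [11]. Lemma 2.2 iterates a Poincaré inequality, as is done in higher order concentration of measure [4]. To our knowledge, the diffusion approximations of orders five to eight and their sharp dependence on $M$ are new.

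## 1 Main results

Fix $T>0$ and a smooth test function $g$ that is bounded together with its derivatives. The fields $H_i$ below play the role of $-\nabla f_i$, and $\bar H$ is their average.

**Assumption (A1)** *The schedule $u:\mathbb R\to\mathbb R$ is smooth and bounded, with bounded derivatives.*

**Assumption (A2)** *The fields $H_1,\dots,H_M:\mathbb R^d\to\mathbb R^d$ are smooth, vanish for $|x|\ge L$, and satisfy $\|H_i\|_{C^k}\le L_k$ for all $i,k$.*

A *round* draws $m$ indices $\pi=(\pi(1),\dots,\pi(m))$ and then makes $N$ steps. Step $k$ gives weight $w_{ka}$ to the sample in position $a$.

**Assumption (A3)** *Either the entries of $\pi$ are independent and uniform on $\{1,\dots,M\}$, or $m=M$ and $\pi$ is a uniform permutation. The weights are deterministic and nonnegative, with $\sum_aw_{ka}=1$ and $\sum_kw_{ka}=N/m$.*

Given independent copies $\pi_0,\pi_1,\dots$ of $\pi$ and a deterministic $\chi_0$, define

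$$\chi_{n+1}=\chi_n+hu_{nh}\sum_{a=1}^mw_{ka}H_{\pi_j(a)}(\chi_n),\qquad n=jN+k-1,\quad1\le k\le N.\tag{1.1}$$

A round has duration $\tau=Nh$.

**Remark 1.1.** Suppose the $H_i$ are smooth with linear growth, as in the growth assumption of [1]. By Gronwall's inequality, $\chi$ stays in a deterministic ball up to time $T$. Cutting off the fields outside this ball gives (A2) without changing $\chi$. Our approximations also stay in a fixed ball, so any smooth $g$ may be used. ♢

We work in space-time, $z=(t,x)$, and identify a vector field $V$ with the operator $f\mapsto V\cdot\nabla f$. Thus $V^2,V^3$ are operator powers and $[V,V']=VV'-V'V$. The time-one flow of $V$ is $\exp V$. We write $v^{2\otimes}=vv^T$ and $\tilde Y=Y-\mathbb EY$.

For a field or differential operator, $\mathcal O(\rho)$ means that its coefficients and each of their derivatives in $z$ are bounded by a constant times $\rho$. Constants, including the threshold $\tau_0\le1$ below, may depend on $d,T,L,g$, the bounds in (A1) and (A2), and the truncation index $K$ below. **They never depend on $h,M,N,m,w$ or $\chi_0$.**

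One round acts on space-time by the random map

$$\Phi=\Big(\mathrm{id}+\frac\tau NV_N\Big)\circ\dots\circ\Big(\mathrm{id}+\frac\tau NV_1\Big),\qquad V_k(t,x)=\Big(1,\ u_t\sum_aw_{ka}H_{\pi(a)}(x)\Big).\tag{1.2}$$

Let $U$ be the formal Taylor series in $\tau$ of $f\mapsto f\circ\Phi$, and write $\log U=\sum_{j\ge1}\tau^jF_j$. The $F_j$ are random vector fields (Lemma 2.1). Expanding (1.2) gives

$$F_1=\frac1N\sum_kV_k,\qquad F_2=\frac1{2N^2}\Big(\sum_{k<k'}[V_k,V_{k'}]-\sum_k\nabla V_k\,V_k\Big).\tag{1.3}$$

Let $r\ge1$ be such that $F_1,\dots,F_{r-1}$ are deterministic. Let $\kappa\in\{0,1\}$, where $\kappa=1$ is allowed if $\tilde F_r$ and $-\tilde F_r$ have the same law. Put

$$l=3r-1+\kappa.$$

The main examples are the following.

- **IID.** Independent mini-batches of size $B$. Here $N=1$, $m=B$, $r=1$ and $l=2$.
- **RR-B.** Reshuffling, with the permuted data cut into $N=M/B$ batches. Then $F_1=(1,u\bar H)$, so $r=2$ and $l=5$.
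- **RR.** Random reshuffling, that is, RR-B with $B=1$. This includes fixed mini-batches, regarded as data points. The last sum in (1.3) is now deterministic, and the bracket sum changes sign when $\pi$ is reversed. So $r=2$, $\kappa=1$ and $l=6$.
- **FF.** Flip-flop: a reshuffled epoch followed by its reversal, so $m=M$ and $N=2M$. The last sum in (1.3) is deterministic, and the bracket sum vanishes because $V_{N+1-k}=V_k$. So $r=3$ and $l=8$.

Fix an integer $K\ge r+1$ and set

$$\Omega=\sum_{j=1}^K\tau^jF_j,\qquad\bar\Omega=\mathbb E\Omega,\qquad\Xi=\Omega-\bar\Omega.$$

Each approximation $X^{(i)}$ is specified by a generator $\mathcal L^{(i)}=\partial_t+b_t\cdot\nabla+\frac12\operatorname{tr}[D_t\nabla^2]$. It solves

$$dX_t=b_t(X_t)\,dt+\sqrt{D_t(X_t)}\,dW_t,\qquad X_0=\chi_0.\tag{1.4}$$

Lemma 2.4 shows that these equations are well posed. Gradient flow $X^{(0)}$ has $b=u\bar H$ and $D=0$. Given a final time $t$, let $y(s,x)$ be the value of $g$ at time $t$ along the gradient flow started from $x$ at time $s$.

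The orders in the next three headings refer to RR with $M$ fixed and $K\ge6$.

### A third order ODE approximation

Let $\mathcal L^{(1)}=\bar\Omega/\tau$.

**Theorem 1.2.** *Assume (A1)–(A3). For $\tau\le\tau_0$ and $t=n\tau\le T$,*

$$\mathbb Eg(\chi_{nN})-g(X^{(1)}_t)=\frac1{2\tau}\int_0^t(\mathbb E\Xi^2)y\,(s,X_s^{(0)})\,ds+\mathcal O\Big(\frac{\tau^{2r}}m+\tau^K\Big).$$

*The integral term is $\mathcal O(\tau^{2r-1}/m)$.*

### A fifth order SDE approximation

Let

$$\mathcal L^{(2)}=\frac1\tau\Big(\bar\Omega+\frac12\mathbb E\Xi^2+\frac1{12}\mathbb E\big[\Xi,[\bar\Omega,\Xi]\big]\Big).$$

Its coefficients are polynomials in $h$, in $u$ and the $H_i$, and in their derivatives.

**Theorem 1.3.** *Assume (A1)–(A3). For $\tau\le\tau_0$,*

$$\max_{n\tau\le T}\big|\mathbb Eg(\chi_{nN})-\mathbb Eg(X^{(2)}_{n\tau})\big|\le C\Big(\frac{\tau^{2r+1}}m+\frac{\tau^l}{m^2}+\tau^K\Big).$$

For IID with $B=1$ and $K=2$, formula (1.3) shows that $\mathcal L^{(2)}$ is the generator of (0.2) up to $\mathcal O(h^2)$. Theorem 1.3 then reduces to the estimate of [1, Theorem 1.4].

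### A sixth order SDE approximation

We now let the coefficients depend slightly on the position $\theta=t/\tau-\lfloor t/\tau\rfloor$ within the round. For $s\in[0,1]$ put

$$\Phi_s=\exp(s\Omega)+s(\Phi-\exp\Omega),\qquad\Omega_s=(\partial_s\Phi_s)\circ\Phi_s^{-1},\qquad\bar\Omega_s=\mathbb E\Omega_s.\tag{1.5}$$

By Lemma 2.1 these are well defined, and $\Omega_s=\Omega+\mathcal O(\tau^{K+1})$. Let $P_s$ denote composition with the flow of $(\bar\Omega_\cdot)$ from $0$ to $s$. Define

$$\Xi_s=P_s(\Omega_s-\bar\Omega_s)P_s^{-1},\qquad Q=\mathbb E\iint_{0<s<s'<1}\Xi_s\Xi_{s'}\,ds\,ds',\tag{1.6}$$

$$\mathcal L^{(3)}=\frac1\tau\big(\bar\Omega_\theta+P_\theta^{-1}QP_\theta\big).$$

**Theorem 1.4 (main theorem).** *Assume (A1)–(A3). For $\tau\le\tau_0$,*

$$\max_{n\tau\le T}\big|\mathbb Eg(\chi_{nN})-\mathbb Eg(X^{(3)}_{n\tau})\big|\le C\,\frac{\tau^l}{m^2}.\tag{1.7}$$

*In particular, the error is $\mathcal O(h^2/B^2)$ for IID, $\mathcal O(M^4h^6)$ for RR and $\mathcal O(M^6h^8)$ for FF. More precisely, for $t=n\tau\le T$,*

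$$\mathbb Eg(\chi_{nN})-\mathbb Eg(X^{(3)}_t)=\frac1{6\tau}\int_0^t(\mathbb E\Xi^3)y\,(s,X_s^{(0)})\,ds+\mathcal O\Big(\frac{\tau^{l+1}+\tau^{4r-1}}{m^2}\Big).\tag{1.8}$$

In all four examples the remainder in (1.8) is $\mathcal O(\tau^{l+1}/m^2)$.

**Remark 1.5.** There is also a version with polynomial coefficients. Put $\Xi^{[s]}=\sum_{j=0}^K\frac{s^j}{j!}\operatorname{ad}_{\bar\Omega}^j\Xi$, where $\operatorname{ad}_{\bar\Omega}=[\bar\Omega,\cdot\,]$. The generator

$$\mathcal L'=\frac1\tau\Big(\bar\Omega+\mathbb E\iint_{0<s<s'<1}\Xi^{[s-\theta]}\,\Xi^{[s'-\theta]}\,ds\,ds'\Big)$$

satisfies (1.7) with an additional term $C\tau^K$. For RR and $K=6$ it has order six. ♢

The bound (1.7) cannot be improved.

**Theorem 1.6.** *Let $d=1$, $u\equiv1$, $\chi_0=0$ and $M\ge3$. Let $H_i(x)=e_i-x$ on $[0,1]$, where $e_i=1$ for $i\le M/3$ and $e_i=0$ otherwise. Use IID, RR or FF. For each $\Lambda>0$ there are $c,\tau_1>0$, depending only on $\Lambda$ and $T$, with the following property. If $\tau\le\tau_1$ and $Y$ solves (1.4) with coefficients that are measurable in time and satisfy*

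$$\|b_t\|_{C^2}\le\Lambda,\qquad\|D_t\|_{C^1}\le\Lambda\tau^{l/2}/m,\tag{1.9}$$

*then*

$$\max_{n\tau\le T}\ \max_{j=1,2,3}\big|\mathbb E\chi_{nN}^j-\mathbb EY_{n\tau}^j\big|\ge c\,\tau^l/m^2.$$

For IID with $B=1$, condition (1.9) is the usual scaling $D=\mathcal O(h)$. For RR it allows $D=\mathcal O(\tau^3/M)$, the size of the actual noise. For the three schemes of the theorem, $X^{(2)}$ and $X^{(3)}$ satisfy (1.9) by Lemma 2.4. We make no optimality claim for RR-B with $B>1$.

### Consequences

**The derivative of the schedule enters the noise.** Define

$$Z_{ij}=\dot u\,(H_j-H_i)+u^2(\nabla H_j\,H_i-\nabla H_i\,H_j).$$

**Corollary 1.7.** *For RR, the coefficients of $X^{(2)}$ and $X^{(3)}$ are*

$$b=u\bar H-\frac h2\Big(\dot u\bar H+\frac{u^2}M\sum_i\nabla H_i\,H_i\Big)+\mathcal O(\tau^2),$$

$$D=\frac{h^3}{12M}\Big(\sum_{i<j}Z_{ij}^{2\otimes}+\sum_i\Big(\sum_jZ_{ij}\Big)^{2\otimes}\Big)+\mathcal O\Big(\frac{\tau^4}M\Big).$$

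For $u\equiv1$ the drift correction is that of [21]. In (0.2), $\dot u$ occurs only in the drift, whereas here it affects the leading noise. For instance, $H_i(x)=e_i-x$ gives the leading term $\frac{h^3}{12}M(M+1)(\dot u+u^2)^2\Sigma$, which vanishes for $u_t=1/(1+t)$.

**Under strong convexity the bounds hold for all times.**

**Corollary 1.8.** *Assume (A1)–(A3) and $\inf u>0$. Let $\mathcal B$ be a closed ball centered at a zero of $\bar H$, on which $\langle\nabla\bar H\,v,v\rangle\le-\mu|v|^2$ for some $\mu>0$ and all $v$. Suppose that $H_i=\bar H$ outside the concentric ball of half the radius, and that $\chi_0\in\mathcal B$. Then Theorem 1.3 and (1.7) hold with $T=\infty$. The constants depend also on $\mu$, $\inf u$ and $\mathcal B$.*

If the objective is strongly convex and the iterates are confined to a bounded set, the support condition can be arranged by cutting off $H_i-\bar H$.

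## 2 Moment estimates and regularity

From now on,

$$\delta^2=\tau^{2r}/m.$$

### 2.1 Stochastic gradient descent

The definitions above make sense for every $\pi\in\{1,\dots,M\}^m$. Call a field depending on $\pi$ *tame* if

- changing one entry of $\pi$ changes it by $\mathcal O(1/m)$, and
- its mixed second differences in two distinct entries are $\mathcal O(1/m^2)$.

Call a deterministic linear map on fields *bounded* if it sends $\mathcal O(1)$ fields to $\mathcal O(1)$ fields. Centering and bounded maps preserve tameness.

**Lemma 2.1.** *The $F_j$, $j\le K$, are tame vector fields of size $\mathcal O(1)$, and $\Phi-\exp\Omega=\mathcal O(\tau^{K+1})$. For $\tau\le\tau_0$ the maps $\Phi_s$ are diffeomorphisms, and*

$$\Omega_s=\Omega+\tau^{K+1}R_s$$

*with $R_s=\mathcal O(1)$ tame. Both $\Omega$ and $\Omega_s$ have time component $\tau$, and their space components vanish for $|x|\ge L$.*

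*Proof.* The series $U^p=e^{p\log U}$ satisfies $U^p(ff')=(U^pf)(U^pf')$ for $p\in\mathbb N$. Its coefficients are polynomials in $p$, so the identity holds for all real $p$. Differentiating at $p=0$ shows that each $F_j$ is a derivation, hence a vector field. From $Ut=t+\tau$ we get $(\log U)t=\tau$.

Fix positions $a\ne a'$, the other entries of $\pi$, and indices $i,i',j,j'$. (If $m=1$, omit $a'$.) Replace $H_{\pi(a)}$ and $H_{\pi(a')}$ in (1.2) by

$$H_i+m\alpha(H_{i'}-H_i),\qquad H_j+m\alpha'(H_{j'}-H_j),\qquad\alpha,\alpha'\in[0,1/m].$$

Call a map *uniformly smooth* if it and all its derivatives in $(z,\tau,s,\alpha,\alpha')$ are bounded by constants. A field that is uniformly smooth for all the choices just made is tame, by integration of $\partial_\alpha$ and $\partial_\alpha\partial_{\alpha'}$.

Step $k$ has the form $\mathrm{id}+\epsilon_k\Psi_k$, where $\Psi_k$ is uniformly smooth and

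$$\epsilon_k=(1+mw_{ka}+mw_{ka'})/N,\qquad\sum_k\epsilon_k\le3.$$

Regard the parameters as additional coordinates that do not move. Let $J_k$ be the derivative of a given order of the composition of the first $k$ steps. Once the lower order derivatives are bounded, the chain rule gives $|J_k|\le(1+C\epsilon_k)|J_{k-1}|+C\epsilon_k$. By induction on the order, $\Phi-\mathrm{id}$ is uniformly smooth.

The $F_j$ are universal polynomials in derivatives of $\Phi-\mathrm{id}$ at $\tau=0$. Hence they are uniformly smooth, and so are $\exp(s\Omega)-\mathrm{id}$ and $\Phi_s-\mathrm{id}$. The last map vanishes at $\tau=0$, so its $z$-derivative has norm at most $1/2$ for small $\tau$. Therefore $\Phi_s$ is invertible, and $\Phi_s^{-1}-\mathrm{id}$ and $\Omega_s$ are uniformly smooth.

The Taylor series of $f\circ\exp\Omega$ is $e^\Omega f$, which agrees with $Uf$ up to order $K$. Thus $\Phi-\exp\Omega=\mathcal O(\tau^{K+1})$. Since

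$$\Omega_s\circ\Phi_s=\Omega\circ\exp(s\Omega)+\Phi-\exp\Omega,$$

also $\Omega_s-\Omega=\mathcal O(\tau^{K+1})$. Taylor's formula with integral remainder shows that $R_s$ is uniformly smooth. Finally, $\Phi_s$ advances time by $s\tau$, and none of the maps moves $x$ when $|x|\ge L$. □

The next lemma is the source of the factor $m^{-2}$.

**Lemma 2.2.** *Let $F:\{1,\dots,M\}^m\to\mathbb R$ have first differences at most $1/m$ and mixed second differences at most $1/m^2$ in absolute value. Under (A3),*

$$\mathbb E\tilde F^2\le\frac Cm,\qquad\mathbb E\tilde F^4\le\frac C{m^2},\qquad|\mathbb E\tilde F^3|\le\frac C{m^2}.$$

*The last bound also holds for the expected product of three such centered functions.*

*Proof.* Let $\pi'$ be the random neighbor of $\pi$ from Theorem 7.1. Since $|F(\pi')-F(\pi)|\le2/m$, that theorem gives $\mathbb E\tilde F^2\le4/m$. Applied to $\tilde F^2$, it gives

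$$\operatorname{Var}(\tilde F^2)\le\frac4m\mathbb E\big(\tilde F(\pi)+\tilde F(\pi')\big)^2\le\frac{64}{m^2}.$$

This proves the first two bounds, using first differences only.

Write $\pi^{a\to i}$ for $\pi$ with entry $a$ replaced by $i$, and put $d_{ai}(\pi)=F(\pi^{a\to i})-F(\pi^{a\to1})$. Then $|d_{ai}|\le1/m$. The first differences of $d_{ai}$ are at most $m^{-2}$, so $\operatorname{Var}d_{ai}\le4m^{-3}$. Set

$$c_{ai}=\mathbb Ed_{ai},\qquad\ell(\pi)=\sum_ac_{a,\pi(a)},\qquad R=F-\ell.$$

Let $S$ be the set of at most two positions selected in forming $\pi'$. Then

$$R(\pi')-R(\pi)=\sum_{a\in S}\big(\tilde d_{a,\pi'(a)}(\pi)-\tilde d_{a,\pi(a)}(\pi)\big)+\mathcal O(m^{-2}).$$

Condition on $S$ and on the entries of $\pi$ and $\pi'$ in $S$. A sample from the conditional law of $\pi$ can be obtained from an unconditioned sample by overwriting one entry or by at most two exchanges. This changes each $d_{ai}$ by at most $4m^{-2}$. Hence $\mathbb E(R(\pi')-R(\pi))^2\le Cm^{-3}$, and Theorem 7.1 gives $\|\tilde R\|_2\le C/m$. The fourth moment bound applies to both $F$ and $\ell$, so

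$$|\mathbb E\tilde F^3-\mathbb E\tilde\ell^3|\le\|\tilde R\|_2\,\|\tilde F^2+\tilde F\tilde\ell+\tilde\ell^2\|_2\le Cm^{-2}.$$

For independent entries, $\mathbb E\tilde\ell^3$ is a sum of $m$ terms of size $\mathcal O(m^{-3})$. For permutations we may assume $M\ge3$. Subtract row and column means from $c$, so that all row and column sums vanish. This centers $\ell$ and leaves $|c_{ai}|\le4/M$. Now expand the cube. Using the vanishing sums, the triples with one, two and three distinct positions contribute respectively the three terms in

$$\mathbb E\tilde\ell^3=\Big(\frac1M+\frac3{M(M-1)}+\frac4{M(M-1)(M-2)}\Big)\sum_{a,i}c_{ai}^3=\frac M{(M-1)(M-2)}\sum_{a,i}c_{ai}^3.\tag{2.1}$$

This is $\mathcal O(M^{-2})$. The statement for three functions follows by polarization. □

We use (1.6) in two settings. The *exact setting* is (1.5), where $\Phi_1=\Phi$. In the *truncated setting* we take $\Phi_s=\exp(s\Omega)$ and $\Omega_s=\Omega$, and define $P_s,\Xi_s,Q$ accordingly.

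In either setting, $\mathcal C_sY=P_sYP_s^{-1}$ is the pullback of the field $Y$ by a deterministic flow of the form $\mathrm{id}+\mathcal O(\tau)$. It satisfies

$$\partial_s\mathcal C_sY=\mathcal C_s[\bar\Omega_s,Y].\tag{2.2}$$

So $\mathcal C_s=I+\tau\mathcal T_s$ with $\mathcal T_s$ bounded. Lemma 2.1 and $K\ge r+1$ give

$$\Xi=\tau^r(\tilde F_r+\tau Y),\qquad\Xi_s-\Xi=\tau^{r+1}(\mathcal T_s\tilde F_r+\tau Y_s),\tag{2.3}$$

with centered tame fields $Y,Y_s=\mathcal O(1)$. The fields $\Xi$ and $\Xi_s$ have no time component and vanish for $|x|\ge L$.

Below, $f$ is a smooth function of $x$ alone. Note that $\|P_1f-f\|_{C^3}\le C\tau\|f\|_{C^4}$.

**Lemma 2.3.** *In both settings,*

$$\mathbb E\Xi^2=\mathcal O(\delta^2),\qquad Q=\tfrac12\mathbb E\Xi^2+\mathcal O(\tau\delta^2),\qquad\mathbb E\Xi^3=\mathcal O(\tau^{l+1}/m^2).$$

*Moreover, uniformly in $z$,*

$$\Big|\mathbb Ef\circ\Phi_1-(I+Q)P_1f-\tfrac16\mathbb E\Xi^3f\Big|\le C\Big(\frac{\tau^{l+2}}{m^2}+\delta^4\Big)\|f\|_{C^4}.$$

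*Proof.* Consider a product of two or three centered tame fields. Its coefficients, and their derivatives, are sums of products of two or three centered functions to which Lemma 2.2 applies after scaling by a constant. The expected product is therefore $\mathcal O(m^{-1})$ or $\mathcal O(m^{-2})$, respectively.

Insert (2.3). If $\kappa=1$, every term that is trilinear in $\tilde F_r$ has mean zero, which gains a factor $\tau$. This proves the first three claims, and also

$$\mathbb E\,\Xi_{s_1}\Xi_{s_2}\Xi_{s_3}=\mathbb E\Xi^3+\mathcal O(\tau^{l+2}/m^2).\tag{2.4}$$

Put $A_s\psi=(P_s^{-1}\psi)\circ\Phi_s$. Then $A_0=I$, $\partial_sA_s=A_s\Xi_s$ and $f\circ\Phi_1=A_1P_1f$. Let $\Delta_j=\{0<s_1<\dots<s_j<1\}$. Four iterations give

$$f\circ\Phi_1=P_1f+\sum_{j=1}^3\int_{\Delta_j}\Xi_{s_1}\cdots\Xi_{s_j}P_1f\,ds+\int_{\Delta_4}A_{s_1}\Xi_{s_1}\cdots\Xi_{s_4}P_1f\,ds.$$

Take expectations. The term $j=1$ vanishes, the term $j=2$ equals $QP_1f$, and the term $j=3$ is handled by (2.4) and the bound on $P_1f-f$.

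The operator $A_s$ is composition with a map that preserves $t$. By Hölder's inequality, the expected remainder at $(t,x)$ is at most $C\sup_s\mathbb E\|\Xi_s(t,\cdot)\|_{C^3}^4\|f\|_{C^4}$. A smooth function $\psi$ supported in $\{|x|\le L\}$ satisfies

$$\|\psi\|_\infty^4\le C\int_{|x|\le L}|\partial_1\cdots\partial_d\psi|^4\,dx.$$

With (2.3) and the fourth moment bound of Lemma 2.2, this gives $\mathbb E\|\Xi_s(t,\cdot)\|_{C^3}^4\le C\delta^4$. □

### 2.2 Diffusion approximations

**Lemma 2.4.** *Each $\mathcal L^{(i)}$ defines a well-posed equation (1.4). At fixed $\theta$, uniformly in $\theta$, we have $b=u\bar H+\mathcal O(\tau)$ and $D=\mathcal O(\delta^2/\tau)$. For $s\le t\le T$, the function $v(s,x)=\mathbb E[g(X^{(i)}_t)\mid X^{(i)}_s=x]$ satisfies*

$$\|v(s,\cdot)\|_{C^k}\le C_k\|g\|_{C^k},\qquad\|v(s,\cdot)-y(s,\cdot)\|_{C^k}\le C_k\tau\|g\|_{C^{k+2}}.\tag{2.5}$$

*Proof.* Put $\Theta=\int_0^1\Xi_s\,ds$. Then

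$$Q=\frac12\mathbb E\Theta^2+\frac12\mathbb E\iint_{s<s'}[\Xi_s,\Xi_{s'}]\,ds\,ds',\tag{2.6}$$

and the last term is a vector field. Thus $D=\tau^{-1}\mathbb EY^{2\otimes}\ge0$, where $Y=\mathcal C_\theta^{-1}\Theta$ for $i=3$, $Y=\Xi$ for $i=2$, and $Y=0$ otherwise. The bounds on $b$ and $D$ follow from $\mathbb EF_1=(1,u\bar H)$, (2.3) and Lemmas 2.1 and 2.2.

For each possible value $\omega$ of $\pi$, put $\sigma_\omega=(\mathbb P(\pi=\omega)/\tau)^{1/2}\,Y(\omega)$. Then

$$D=\sum_\omega\sigma_\omega^{2\otimes},\qquad\sum_\omega\|\sigma_\omega\|_{C^k}^2\le C_k\tau.$$

By Theorem 7.2, equation (1.4) is well posed and can be realized with noise $\sum_\omega\sigma_\omega\,dW^\omega$.

For $1\le j\le k$, let $J_j$ be the $j$th derivative of this solution in its initial value. Put $p_j=2k/j$ and $E_j=\mathbb E|J_j|^{p_j}$. The equation for $J_j$ is linear with coefficients $\nabla b$ and $\nabla\sigma_\omega$. Its inhomogeneous terms are bounded by sums of products $\Pi=\prod_a|J_{j_a}|$ with $j_a<j$ and $\sum_aj_a=j$. The weighted arithmetic-geometric mean inequality gives $\Pi^{p_j}\le\sum_a|J_{j_a}|^{p_{j_a}}$.

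Suppose $\langle\nabla b\,e,e\rangle\le-\nu|e|^2$ for all $e$ along the solution, where $\nu\in\mathbb R$. Itô's formula and Young's inequality give, for each $\epsilon>0$,

$$\dot E_j\le(-p_j\nu+C\tau+\epsilon)E_j+C_\epsilon\sum_{j'<j}E_{j'}.\tag{2.7}$$

We may always take $\nu=-C$. So the $E_j$ are bounded up to time $T$, and the chain rule and Hölder's inequality yield the first bound in (2.5).

Since $\mathcal L^{(0)}y=0$, Itô's formula gives

$$(v-y)(s,x)=\int_s^t\mathbb E\big[(\mathcal L^{(i)}-\mathcal L^{(0)})y(s',X^{(i)}_{s'})\,\big|\,X^{(i)}_s=x\big]\,ds'.$$

Here $\mathcal L^{(i)}-\mathcal L^{(0)}=\mathcal O(\tau)$, so the second bound follows from the first. □

**Lemma 2.5.** *In either setting, suppose that $X=X^{(i)}$ has generator $\tau^{-1}(\bar\Omega_\theta+G_\theta)$, where $G_\theta=\mathcal O(\delta^2)$ has order at most two in $x$. Put $\hat G_\theta=P_\theta G_\theta P_\theta^{-1}$. Then*

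$$\Big|\mathbb E[f(X_{(k+1)\tau})\mid X_{k\tau}=x]-\Big(I+\int_0^1\hat G_\theta\,d\theta\Big)P_1f(k\tau,x)\Big|\le C\delta^4\|f\|_{C^4}.$$

*Proof.* Let $S_\theta\psi$ be the conditional expectation of $(P_\theta^{-1}\psi)\big((k+\theta)\tau,X_{(k+\theta)\tau}\big)$. Since $\partial_\theta P_\theta^{-1}=-\bar\Omega_\theta P_\theta^{-1}$, Itô's formula gives

$$S_\theta\psi=\psi(k\tau,x)+\int_0^\theta S_s\hat G_s\psi\,ds.$$

Use this twice, starting with $\psi=P_1f$. The remainder is a double integral of $S_s\hat G_s\hat G_{s'}P_1f$, which is bounded by $C\delta^4\|f\|_{C^4}$. □

Define the one-round error of $X=X^{(i)}$ by

$$\mathcal E_kf(x)=\mathbb Ef\circ\Phi(k\tau,x)-\mathbb E[f(X_{(k+1)\tau})\mid X_{k\tau}=x].$$

**Proposition 2.6.** *Let $\mathcal D=\mathcal O(\rho)$ be an operator of order at most three in $x$. Suppose that*

$$|\mathcal E_kf-\mathcal Df(k\tau,\cdot)|\le C\varepsilon\|f\|_{C^4}$$

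*for all $k$ and $f$, where $\rho+\varepsilon\le C\tau^2$. Then, for $t=n\tau\le T$,*

$$\mathbb Eg(\chi_{nN})-\mathbb Eg(X_t)=\frac1\tau\int_0^t\mathcal Dy(s,X_s^{(0)})\,ds+\mathcal O\Big(\rho+\frac\varepsilon\tau\Big).$$

*Proof.* Put $v_k=v(k\tau,\cdot)$. Independence of the rounds and the Markov property of $X$ give

$$\mathbb Eg(\chi_{nN})-\mathbb Eg(X_t)=\sum_{k<n}\mathbb E\,(\mathcal E_kv_{k+1})(\chi_{kN}).\tag{2.8}$$

By (2.5), this is at most $C\tau\|g\|_{C^4}$ in absolute value. Combining this with the second bound in (2.5), for an arbitrary test function $\psi$ and final time $k\tau$, we get

$$|\mathbb E\psi(\chi_{kN})-\psi(X^{(0)}_{k\tau})|\le C\tau\|\psi\|_{C^4}.\tag{2.9}$$

In each term of (2.8), replace $\mathcal E_k$ by $\mathcal D$, at cost $\mathcal O(\varepsilon)$. Next replace $v_{k+1}$ by $y(k\tau,\cdot)$, using (2.5). Then replace $\chi_{kN}$ by $X^{(0)}_{k\tau}$, using (2.9) with $\psi=\mathcal Dy(k\tau,\cdot)$. Each of these two steps costs $\mathcal O(\tau\rho)$ per term.

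What remains is $\sum_{k<n}\mathcal Dy(k\tau,X^{(0)}_{k\tau})$. Since $s\mapsto\mathcal Dy(s,X_s^{(0)})$ has Lipschitz constant $\mathcal O(\rho)$, this sum differs from the stated integral term by $\mathcal O(\rho)$. □

## 3 Proof of the ODE approximation

*Proof of Theorem 1.2.* Use the truncated setting and $G=0$. By Lemma 2.1, replacing $\Phi$ by $\exp\Omega$ changes $\mathcal E_kf$ by at most $C\tau^{K+1}\|f\|_{C^1}$. Since $l+1\ge2r+1$, we have $\tau^{l+1}/m^2+\delta^4\le2\tau\delta^2$. Lemmas 2.3 and 2.5 therefore give

$$\big|\mathcal E_kf-\tfrac12\mathbb E\Xi^2f(k\tau,\cdot)\big|\le C(\tau\delta^2+\tau^{K+1})\|f\|_{C^4}.$$

Apply Proposition 2.6 with $\mathcal D=\frac12\mathbb E\Xi^2$ and $\rho=\delta^2$. □

## 4 Proof of the fifth order SDE approximation

*Proof of Theorem 1.3.* Use the truncated setting, in which $(P_s)_{s\in\mathbb R}$ is a group. Write

$$\Xi'=[\bar\Omega,\Xi],\qquad G=\tfrac12\mathbb E\Xi^2+\tfrac1{12}\mathbb E[\Xi,\Xi'].$$

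By (2.2), for $|s|\le1$ the fields $\Xi$, $\Xi'$ and $\Xi_s-\Xi-s\Xi'$ are centered tame fields multiplied by $\tau^r$, $\tau^{r+1}$ and $\tau^{r+2}$, respectively. Over $\{0<s<s'<1\}$, the integrals of $s-\frac12$ and $s'-\frac12$ are $-\frac1{12}$ and $\frac1{12}$. Lemma 2.2 thus gives $G=\mathcal O(\delta^2)$ and

$$P_{-1/2}QP_{1/2}=\mathbb E\iint_{s<s'}\Xi_{s-1/2}\,\Xi_{s'-1/2}\,ds\,ds'=G+\mathcal O(\tau^2\delta^2).$$

Identity (2.2) also holds for differential operators. Commuting with $\bar\Omega$ gains a factor $\tau$ and does not raise the order. Expand $P_sGP_{-s}$ at $s=0$. The linear term integrates to zero over a symmetric interval, so

$$\int_{-1/2}^{1/2}P_sGP_{-s}\,ds=G+\mathcal O(\tau^2\delta^2).$$

Subtract the last two identities and conjugate by $P_{1/2}$. This gives $Q-\int_0^1\hat G_\theta\,d\theta=\mathcal O(\tau^2\delta^2)$. Since $l+1\le4r$, we also have $\delta^4\le\tau^{l+1}/m^2$. Lemmas 2.1, 2.3 and 2.5 now yield

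$$|\mathcal E_kf|\le C\Big(\tau^2\delta^2+\frac{\tau^{l+1}}{m^2}+\tau^{K+1}\Big)\|f\|_{C^4}.\tag{4.1}$$

Apply Proposition 2.6 with $\mathcal D=0$. □

## 5 Proof of the sixth order SDE approximation

*Proof of Theorem 1.4.* Use the exact setting and $G_\theta=P_\theta^{-1}QP_\theta$. Then $\Phi_1=\Phi$, and $\hat G_\theta=Q$ for every $\theta$. The terms $(I+Q)P_1f$ in Lemmas 2.3 and 2.5 cancel, leaving

$$\big|\mathcal E_kf-\tfrac16\mathbb E\Xi^3f(k\tau,\cdot)\big|\le C\,\frac{\tau^{l+2}+\tau^{4r}}{m^2}\|f\|_{C^4}.\tag{5.1}$$

Proposition 2.6 with $\mathcal D=\frac16\mathbb E\Xi^3$ and $\rho=\tau^{l+1}/m^2$ gives (1.8). The integral term there is $\mathcal O(\tau^l/m^2)$, and $4r-1\ge l$. This proves (1.7). □

*Proof of Remark 1.5.* The decomposition (2.6) also applies to $\mathcal L'$, so $\mathcal L'$ generates a diffusion $X'$. Lemma 2.1 and Taylor expansion by (2.2) give

$$\bar\Omega_\theta=\bar\Omega+\mathcal O(\tau^{K+1}),\qquad P_\theta^{-1}\Xi_sP_\theta=\Xi^{[s-\theta]}+\mathcal O(\tau^{K+1}).$$

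Hence $\mathcal L'-\mathcal L^{(3)}=\mathcal O(\tau^K)$. Let $v$ be the function of Lemma 2.4 for $X^{(3)}$, which solves $\mathcal L^{(3)}v=0$ within each round. Itô's formula for $v(s,X'_s)$ gives $\mathbb Eg(X'_t)-\mathbb Eg(X^{(3)}_t)=\mathcal O(\tau^K)$. □

*Proof of Corollary 1.7.* The drift is the space component of $F_1+\tau\mathbb EF_2$, up to $\mathcal O(\tau^2)$. Now use (1.3).

By the proof of Lemma 2.4, (2.3) and Lemma 2.2, we have $D=\tau^3\mathbb E\tilde F_2^{2\otimes}+\mathcal O(\tau^4/M)$. Moreover,

$$\tilde F_2=\frac1{2M^2}\sum_{i<j}\epsilon_{ij}Z_{ij},$$

where $\epsilon_{ij}=1$ if $i$ is used before $j$, and $\epsilon_{ij}=-1$ otherwise. Signs of disjoint pairs are uncorrelated, and $\mathbb E\epsilon_{ij}\epsilon_{ik}=1/3$ for distinct $i,j,k$. Hence

$$\mathbb E\Big(\sum_{i<j}\epsilon_{ij}Z_{ij}\Big)^{2\otimes}=\sum_{i<j}Z_{ij}^{2\otimes}+\frac13\sum_i\sum_{j\ne k}Z_{ij}Z_{ik}^T=\frac13\sum_{i<j}Z_{ij}^{2\otimes}+\frac13\sum_i\Big(\sum_jZ_{ij}\Big)^{2\otimes}.\qquad\square$$

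*Proof of Corollary 1.8.* We first show that both processes stay in $\mathcal B$ for small $\tau$. An SGD step from the inner half of $\mathcal B$ has length $\mathcal O(h)$. From the rest of $\mathcal B$ the step is $x\mapsto x+hu\bar H(x)$, which does not increase the distance to the center. For the diffusions, $D$ vanishes near $\partial\mathcal B$, and $b=u\bar H+\mathcal O(\tau)$ points inward there.

So (2.7) holds with $\nu=\frac12\mu\inf u$. Take $k=4$, and $\tau$ and $\epsilon$ small. By induction on $j$, each $E_j$ decays exponentially. Consequently, with $x^*$ the center of $\mathcal B$,

$$\|v(s,\cdot)-v(s,x^*)\|_{C^4(\mathcal B)}\le Ce^{-c(t-s)}.$$

For $x\in\mathcal B$, the error $\mathcal E_kf(x)$ depends only on $f|_{\mathcal B}$ and vanishes for constant $f$. Extend $v_{k+1}-v_{k+1}(x^*)$ from $\mathcal B$ to $\mathbb R^d$ with comparable $C^4$ norm. Apply (4.1) or (5.1), whose constants do not depend on $T$. In (2.8) the exponential factors sum to at most $C/\tau$, uniformly in $n$. □

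## 6 Proof of the lower bound

*Proof of Theorem 1.6.* Write $\mu_3(Y)=\mathbb E\tilde Y^3$ and $\varepsilon=\tau^{l/2}/m$. We show that $\mu_3$ grows linearly in time for SGD, but at most quadratically for the diffusion.

*Step 1: SGD.* The iterates stay in $[0,1]$. A round acts by

$$x\mapsto(1-h)^Nx+\zeta,\qquad\zeta=\sum_ac_ae_{\pi(a)},\qquad c_a=h\sum_kw_{ka}(1-h)^{N-k}.$$

Let $J$ be uniform on $\{1,\dots,M\}$. With $q=\lfloor M/3\rfloor/M\in[\frac15,\frac13]$, we have $\mu_3(e_J)=q(1-q)(1-2q)\ge\frac2{45}$. We claim that, for small $\tau$,

$$\mu_3(\zeta)\ge c\,\tau\varepsilon^2.\tag{6.1}$$

For IID this follows from $\mu_3(\zeta)=\mu_3(e_J)h^3/m^2$. For RR and FF, formula (2.1) gives

$$\mu_3(\zeta)=\frac{M^3}{(M-1)(M-2)}\,\mu_3(e_J)\,\mu_3(c_J).$$

Put $\lambda=-\log(1-h)$ and $I=J-\frac{M+1}2$. The variable $I$ is symmetric, and

$$\operatorname{Var}(I^2)=\frac{(M^2-1)(M^2-4)}{180}\ge cM^4.$$

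For RR, $c_J=he^{-\lambda(M-1)/2}e^{\lambda I}$. Taylor expansion gives

$$\mu_3(e^{\lambda I})=\tfrac32\lambda^4\operatorname{Var}(I^2)+\mathcal O(\tau^5)\ge c\tau^4.$$

Thus $\mu_3(\zeta)\ge cMh^3\tau^4=c\tau^7/M^2$.

For FF, $c_J=he^{-\lambda(M-1/2)}\cdot2\cosh(\lambda(I-M/2))$. The last factor has third central moment $\lambda^6\mu_3(I^2-MI)+\mathcal O(\tau^8)$. Since $0\le I^2\le M^2/4$,

$$\mu_3(I^2-MI)=3M^2\operatorname{Var}(I^2)+\mu_3(I^2)\ge2M^2\operatorname{Var}(I^2).$$

Thus $\mu_3(\zeta)\ge c\tau^9/M^2$, and (6.1) holds in all three cases.

Third central moments add over independent rounds. For $t=n\tau\le1$ we obtain

$$\mu_3(\chi_{nN})=\sum_{j<n}(1-h)^{3Nj}\mu_3(\zeta)\ge c_1t\varepsilon^2.\tag{6.2}$$

*Step 2: the diffusion.* Compare $Y$ with the solution of $\dot x=b_t(x)$. The Burkholder–Davis–Gundy and Gronwall inequalities give $\mathbb E\tilde Y_t^2\le C\varepsilon t$ and $\mathbb E\tilde Y_t^4\le C\varepsilon^2t^2$ for $t\le1$. By Itô's formula,

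$$\frac d{dt}\mu_3(Y_t)=3\mathbb E\big[\tilde Y_t^2\big(b_t(Y_t)-\mathbb Eb_t(Y_t)\big)\big]+3\mathbb E\big[\tilde Y_tD_t(Y_t)\big].$$

Expand $b_t$ and $D_t$ at $\mathbb EY_t$ and use (1.9). The first term is $3b_t'(\mathbb EY_t)\mu_3(Y_t)+\mathcal O(\mathbb E\tilde Y_t^4)$. The second is $\mathcal O(\varepsilon\,\mathbb E\tilde Y_t^2)$. Gronwall's inequality yields

$$|\mu_3(Y_t)|\le C_1t^2\varepsilon^2.\tag{6.3}$$

*Step 3: comparison.* Put $t_0=\min\{1,T,c_1/(2C_1)\}$. If $\tau\le t_0/2$, there is a time $t=n\tau\in[t_0/2,t_0]$. By (6.2) and (6.3), the third central moments at this time differ by at least $c_1t_0\varepsilon^2/4$. The third central moment is a polynomial in the first three moments, and these are bounded for both processes. Hence one of the three moments differs by at least $c\varepsilon^2=c\tau^l/m^2$. □

**Remark 6.1.** The same example explains why we compare only at the ends of rounds. For RR and any deterministic weights $c_a$,

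$$\operatorname{Var}\sum_ac_ae_{\pi(a)}=\frac{M^2}{M-1}\operatorname{Var}(c_J)\operatorname{Var}(e_J).$$

So $\operatorname{Var}\chi_{\lfloor M/2\rfloor}\ge c\tau^2/M$, whereas $\operatorname{Var}\chi_M\le C\tau^4/M$. A square-integrable diffusion with $\Lambda$-Lipschitz drift satisfies $\frac d{dt}\operatorname{Var}Y_t\ge-2\Lambda\operatorname{Var}Y_t$, so its variance cannot collapse in this way. For small $\tau$, its error in one of the first two moments is at least $cMh^2$ at one of these two steps. ♢

## 7 Appendix

We state the two external results used above.

**Theorem 7.1.** *Let $\pi$ be as in (A3). In the independent case, obtain $\pi'$ by resampling a uniformly chosen entry. In the permutation case, obtain $\pi'$ by exchanging the entries at two independent uniform positions. Then $\pi'$ has the same law as $\pi$, and every real function $F$ satisfies*

$$\operatorname{Var}F(\pi)\le m\,\mathbb E\big(F(\pi')-F(\pi)\big)^2.$$

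The first case is the Efron–Stein inequality [22], with constant $m/2$. The second holds with constant $M/4$, because the random transposition walk has spectral gap $2/M$ [7].

**Theorem 7.2.** *Let $b,\sigma_1,\dots,\sigma_p$ be piecewise continuous in time, smooth in space, and bounded together with all spatial derivatives. Then $dX=b\,dt+\sum_j\sigma_j\,dW^j$ has a unique solution, with a version that is smooth in the initial value. Its derivatives solve the formally differentiated equations and have moments of all orders, uniformly in the initial value on bounded time intervals. With $D=\sum_j\sigma_j^{2\otimes}$, the matrix $\sqrt D$ is Lipschitz in space, and (1.4) has a unique solution with the same law.*

See [12, Section 4.6] and [23, Chapters 5 and 6].
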